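# Tight Convergence Bounds and the Price of Delay in Delay-Aware Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In delay-aware hierarchical federated learning (`DFL`), devices keep training while the cloud aggregates. They then mix their current models, with weight $\alpha$, into the stale global model. Lin, Hosseinalipour, Michelusi and Brinton proved an $\mathcal O(1/k)$ rate for smooth strongly convex losses when $\alpha$ and the step size are exponentially small in the interval length $\tau$. We prove a last-iterate bound for every $\alpha\in[0,1)$, with polynomial constants, linear speedup and fewer assumptions. Its leading constant is exact, and after an explicit burn-in the whole bound is tight up to an absolute factor. We then optimize over all schedules of step sizes and combiner weights. With $I$ devices, $T$ iterations and delay $1\le\Delta<\tau$, the best worst-case mean squared error is

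$$\frac{\sigma^2}{\mu^2IT}+C_T\,\frac{\sigma\delta}{\mu^2}\sqrt{\frac{\Delta(\tau-\Delta)}{IT^3}},\qquad \sqrt{8\kappa-10}-o(1)\le C_T\le\sqrt{8\kappa-8}+o(1).$$

Here $\mu$ is the strong convexity constant, $\kappa\ge2$ the condition number, $\sigma$ the noise level and $\delta$ the inter-subnet diversity. The upper bound uses $1-\alpha_k\propto k^{-1/4}$. No constant weight $\alpha<1$ attains even the first term.

---

Federated learning over edge networks must cope with heterogeneous data, a layered architecture and slow links to the cloud. Lin et al. [1] designed `DFL` for this setting. Devices run stochastic gradient descent (SGD), edge servers average within subnets, and a delayed global average is merged into the local models by a linear combiner.

The main theorem of [1] bounds the mean squared error by $\mathcal O(\eta_k)$ for step sizes $\eta_k=\eta_0/(1+\gamma k)$. It leaves three issues open. (i) *Admissible parameters:* it requires

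$$\alpha<(1+\lambda_+)^{-\tau},\qquad \eta_0<\frac{(\tau-\Delta)\mu}{\beta^2[(1+\lambda_+)^\tau-1-\tau\lambda_+]},\tag{1}$$

where $\beta=\kappa\mu$ is the smoothness constant and $\lambda_+\ge1-1/\kappa$. For $\tau=20$ and $\kappa\ge2$ this forces $\alpha<4\times10^{-4}$, while the experiments in [1] use $\alpha=0.5$. (ii) *Size of the bound:* its leading term does not decrease with the number of devices, and it depends on an extra assumption about deviations within subnets. (iii) *Value of the combiner:* without a lower bound, it cannot determine what delay costs or which $\alpha$ is best.

**Summary of Contributions:**

- We bound the error of `DFL` for every $\alpha\in[0,1)$ and step sizes up to order $\min\{1/\beta,1/(\mu\tau)\}$. Heterogeneity is measured only at the optimum, and the subnet deviation assumption is removed (Theorem 1).
- We prove a lower bound that matches it simultaneously in the delay, the combiner weight, both aggregation periods, both levels of heterogeneity, the noise and the condition number (Theorem 2).
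- We find the exact asymptotic error of each fixed weight under the best step sizes. We also determine the second-order error under the best joint schedule, with a constant that becomes exact as $\kappa\to\infty$ (Theorem 3).

Section I reviews earlier work and Section II gives the model. Section III contains the convergence analysis, and Section IV treats parameter control. The main text has proof sketches, and the appendices have complete proofs.

## I. Related Work

**Heterogeneous Data without Delay.** For strongly convex local SGD, Koloskova et al. [3] bound the objective gap by $\tilde{\mathcal O}(\sigma^2/(\mu IT)+\beta(\delta^2\tau^2+\sigma^2\tau)/(\mu T)^2)$ plus a transient. Lower bounds and refinements appear in [4]–[8]. Li et al. [9] study asymptotic variance, and Mangold et al. [10] expand the constant-step bias. For singleton subnets and $\alpha=\Delta=0$, Theorem 1 gives the corresponding known orders in squared distance, and we claim no novelty for them.

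**Training under Communication Delay.** The combiner of [1] comes from [2]. Overlap-Local-SGD [11] uses a similar pull towards a stale model and has a non-convex guarantee. Streaming DiLoCo [12] uses such a merge for language models. Other methods correct or avoid staleness [13]–[15]; the recent analyses [14], [15] give non-convex upper bounds for homogeneous data. To our knowledge, none of these works gives a matching lower bound in the delay and the mixing weight, or an optimal weight schedule.

**Hierarchical Aggregation.** Multi-level local SGD is analyzed in [16], [17] without a stale combiner. Theorem 1 of [1] is the closest result we know for the present setting.

**Proof Techniques.** Comparing iterates with a sequence driven by gradients at the optimum is an idea from random reshuffling [18]. Our hard instances adapt the piecewise quadratics of [5], [6] and the heterogeneous quadratics of [4], [7]. The new steps are the splitting of the noise generated during the delay and a lower bound that holds for all schedules.

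## II. System Model and Machine Learning Methodology

### A. Edge Network System Model

There are $I$ devices, partitioned into subnets $\mathcal S_1,\dots,\mathcal S_N$. Device $i$ has weight $p_i>0$, with $\sum_ip_i=1$. Bold letters denote stacks $\mathbf x=(x_i)_i$, and

$$\|\mathbf x\|^2=\sum_ip_i\|x_i\|^2,\qquad \|\mathbf x\|_{L^2}^2=\mathbb E\|\mathbf x\|^2.$$

The operator $P$ replaces each block by the weighted global average, and $Q$ replaces it by the weighted average of its subnet. Both are orthogonal projections, and $PQ=QP=P$.

### B. Machine Learning Model

The global loss $F=\sum_ip_iF_i$ has minimizer $w^*$. We keep the first two assumptions of [1].

**Assumption 1 (Losses).** Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\mu>1$.

**Assumption 2 (Noise).** Given the past, the gradient noise $n_i$ of each device has mean zero and second moment at most $\sigma^2$.

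Let $\sigma_G^2$ and $\sigma_S^2$ bound $\mathbb E\|P\mathbf n\|^2$ and $\mathbb E\|Q\mathbf n\|^2$ at all times. One may always take $\sigma_G=\sigma_S=\sigma$. For equally weighted devices sampling independently in subnets of size $S$, one may take $\sigma_G^2=\sigma^2/I$ and $\sigma_S^2=\sigma^2/S$.

**Definition 1 (Gradient Diversity at the Optimum).** Let $\mathbf g=(\nabla F_i(w^*))_i$, so that $P\mathbf g=0$. The inter- and intra-subnet diversities are constants satisfying $\|Q\mathbf g\|\le\delta$ and $\|\mathbf g-Q\mathbf g\|\le\delta_L$.

Evaluating the two diversity conditions of [1] at $w^*$ gives such constants. The slopes $\zeta,\zeta_c$ in those conditions are not needed.

### C. `DFL`: Delay-Aware Federated Learning

Interval $k$ starts at time $t_k=k\tau$. The delay satisfies $0\le\Delta<\tau$, and models are uploaded after $a=\tau-\Delta$ steps. For $0\le s<\tau$, the algorithm is

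$$\begin{aligned}\mathbf w_{k,s+1}&=Q_{k,s}\big(\mathbf w_{k,s}-\eta_k\nabla\mathbf F(\mathbf w_{k,s})-\eta_k\mathbf n_{k,s}\big),\\ \mathbf w_{k+1,0}&=(1-\alpha_k)P\mathbf w_{k,a}+\alpha_k\mathbf w_{k,\tau},\end{aligned}\tag{2}$$

where $\nabla\mathbf F(\mathbf w)=(\nabla F_i(w_i))_i$. The projection $Q_{k,s}$ averages the subnets that aggregate after this step and leaves the others unchanged. Aggregation times are deterministic and may be aperiodic. Each subnet aggregates at least once in any $m$ consecutive steps, where $m=\infty$ is allowed.

All devices start at a common point within distance $D$ of $w^*$. As in [1], we study the weighted average $\bar w^{(t_k)}$ of $\mathbf w_{k,0}$, and write $\mathrm{MSE}_k=\mathbb E\|\bar w^{(t_k)}-w^*\|^2$.

Step $s$ enters the global average with weight $\omega_s=1$ if $s<a$, and $\omega_s=\alpha$ otherwise. Define

$$\bar\tau=\sum_s\omega_s=a+\alpha\Delta,\qquad \hat\tau=\sum_s\omega_s^2=a+\alpha^2\Delta,\qquad h=\frac{\tau}{1-\alpha},$$

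$$q=1-\mu\eta,\qquad r=(1-\alpha)q^a+\alpha q^\tau,\qquad R=(1-\alpha)q^{2a}+\alpha q^{2\tau}.$$

These quantities use the parameters of the current interval, and we add a subscript $k$ when needed.

## III. Convergence Analysis of `DFL`

### A. Intermediate Quantities and Results

Translate so that $w^*=0$, and put $G(\mathbf w)=\nabla\mathbf F(\mathbf w)-\mathbf g-\mu\mathbf w$.

**Lemma 1 (One-step behavior).** *Let $0\le\eta\le1/\beta$ and $\Lambda=(\beta-\mu)/(2-\eta(\beta+\mu))$. Then $\Lambda\le\beta$ and*

$$\|q\mathbf y-\eta G(\mathbf y+\mathbf z)\|^2\le q^2\|\mathbf y\|^2+\eta\Lambda\|\mathbf z\|^2.$$

*Moreover, $q\mathbf y-\eta G(\mathbf y+\mathbf z)$ is $q$-Lipschitz in $\mathbf y$ and $\eta\beta$-Lipschitz in $\mathbf z$.*

We collect the effects of heterogeneity and delay in a linear *drift variable*. It starts at $\mathbf z_{0,0}=0$ and follows

$$\begin{aligned}\mathbf z_{k,s+1}&=Q_{k,s}\big(q_k\mathbf z_{k,s}-\eta_k(\mathbf g+\mathbf n_{k,s}-\omega_sP\mathbf n_{k,s})\big),\\ \mathbf z_{k+1,0}&=\alpha_k(\mathbf z_{k,\tau}-P\mathbf z_{k,\tau}).\end{aligned}\tag{3}$$

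Its size $Z_{k,s}=\|\mathbf z_{k,s}\|_{L^2}$ is governed by

$$V(t)=\delta^2t^2+\sigma_S^2t+\delta_L^2\min\{t,m-1\}^2+\sigma^2\min\{t,m-1\}.$$

**Lemma 2 (Size of the drift).** *Suppose $\alpha_k\in[0,1)$ is nondecreasing, $\eta_k\in(0,1/\beta]$ is nonincreasing, and $1/\eta_{k+1}\le1/\eta_k+\mu\tau$. With $\vartheta=1+\mu\tau\eta_0$,*

$$Z_{k,s}\le\eta_k\Big(\sqrt{V(s)}+\vartheta\alpha_k\sqrt{V(h_k)}\Big).$$

**Proposition 1 (Recursion across global synchronizations).** *Let Assumptions 1 and 2 hold and $\eta_k\le1/\beta$. Fix $\chi\in\{0,1\}$, and put $\chi_s=1$ for $s<a$ and $\chi_s=\chi$ otherwise. There are nonnegative sequences $e_k,d_k$ with $\sqrt{\mathrm{MSE}_k}\le\sqrt{e_k}+d_k$ and*

$$e_{k+1}\le R_ke_k+\eta_k^2\hat\tau_k\sigma_G^2+\eta_k\Lambda_k\sum_{s<\tau}\omega_s\chi_sZ_{k,s}^2,\tag{4}$$

$$d_{k+1}\le r_kd_k+\eta_k\beta\sum_{s<\tau}\omega_s(1-\chi_s)Z_{k,s}.\tag{5}$$

*One may take either $e_0=0$ and $d_0\le D$, or $e_0\le D^2$ and $d_0=0$.*

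*Sketch of Proof:* Apply Lemma 1 to $\mathbf w-\mathbf z$. Under (3), the stale and current branches of the combiner each carry $\alpha$ times the averaged noise from the delay window. Jensen's inequality then produces $\hat\tau$ instead of $\bar\tau$. See Appendix D. ∎

Recursions (4) and (5) are uncoupled contractions. The exponential factors in (1) came from a coupled system with an expanding mode.

### B. General Convergence Behavior of `DFL`

**Theorem 1 (Convergence for every combiner weight).** *Let Assumptions 1 and 2 hold, $\alpha_k=\alpha\in[0,1)$, $\nu\in[0,1)$, and*

$$\eta_k=\frac{\eta_0}{1+\gamma k},\qquad\gamma=\nu\mu\bar\tau\eta_0,\qquad0<\eta_0\le\min\Big\{\frac1\beta,\frac{1-\nu}{2\mu\tau}\Big\}.\tag{6}$$

*Then for every $k$,*

$$\sqrt{\mathrm{MSE}_k}\le D\prod_{j<k}r_j+Y_1\sqrt{\eta_k\Big(1+\frac{2\mu\tau\eta_k}{1-\nu}\Big)}+\frac{9Y_2\eta_k}{1-\nu},\tag{7}$$

*where, with $\psi=\alpha\tau/\bar\tau\in[\alpha,1]$,*

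$$Y_1^2=\frac{\sigma_G^2\hat\tau}{(2-\nu)\mu\bar\tau},\qquad Y_2^2=\kappa V(a-1)+\min\{\kappa\psi,\kappa^2\psi^2\}\,V(h).$$

*Sketch of Proof:* Use Proposition 1 with $\chi=1$ exactly when $\kappa\psi\ge1$, insert Lemma 2, and induct on $k$. See Appendix A. ∎

The coefficient of $\eta_k$ in [1] is at least $2(\sigma^2+\phi^2)/((2-\nu)\mu)$, where $\phi$ is the assumed subnet deviation bound. For independent, equally weighted devices, $Y_1^2$ is smaller by a factor of at least $2I$.

Every diminishing schedule allowed in [1] has $\gamma<a\mu\eta_0$, and hence $\nu<1$. If its first steps exceed the limit in (6), our proof applies from the first interval $k_0$ that meets the limit, with $D=\|\mathbf w_{k_0,0}\|_{L^2}$. Thus all of these schedules are covered.

### C. Tightness of the Bound

Fix $\kappa\ge2$ and a network of $N\ge2$ subnets, each with $S$ equally weighted devices. Let $\mathcal P$ be the class of problems, in any dimension, that satisfy Section II with given $\mu,\beta,\sigma,\delta,\delta_L,D$ and have conditionally independent noise across devices. For this class we take $\sigma_G^2=\sigma^2/I$ and $\sigma_S^2=\sigma^2/S$.

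**Theorem 2 (Matching lower bound).** *Run `DFL` with the parameters of Theorem 1.*

*(a) If $\nu>0$, some problem in $\mathcal P$ has $\mathrm{MSE}_k/\eta_k\to Y_1^2$.*

*(b) Let $\nu\le1/2$ and $\tau\ge2$. Suppose subnets aggregate exactly after every $m$-th step, where $m$ divides $\tau$, and that $S\ge2$ or $m=1$. Whenever $\beta h\eta_k\le1/4$ and $k\mu\bar\tau\eta_k\ge1$,*

$$\sup_{\mathcal P}\sqrt{\mathrm{MSE}_k}\ge c_0\Big(D\prod_{j<k}r_j+Y_1\sqrt{\eta_k}+Y_2\eta_k\Big),$$

*where $c_0>0$ is an absolute constant.*

*Sketch of Proof:* A scalar quadratic gives (a) and the first two terms of (b). For the third, a piecewise quadratic converts drift in one coordinate into a common bias in another. See Appendix B. ∎

These instances satisfy the diversity conditions of [1] with $\zeta=\zeta_c=0$. Bounding those slopes therefore cannot improve the order of (7) in this regime.

## IV. Optimal Parameter Control for `DFL`

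A larger $\alpha$ retains more of the work done during the delay, but it lets disagreement persist for about $h$ steps. We now optimize this tradeoff.

Let $T=K\tau$. Define $\mathcal E_T$ as the infimum of $\sup_{\mathcal P}\mathrm{MSE}_K$ over all deterministic schedules $\eta_k\in[0,1/\beta]$ and $\alpha_k\in[0,1]$. Schedules may depend on $T$ and on the parameters of $\mathcal P$. Define $\mathcal E_T(\alpha)$ in the same way with $\alpha_k\equiv\alpha$.

The benchmark is $\sigma^2/(\mu^2IT)$. This is the error of the sample mean of all $IT$ observations for a scalar quadratic with curvature $\mu$.

**Theorem 3 (Price of delay).** *Let $\sigma,D>0$ and $m<\infty$, and let $K\to\infty$ with all other parameters fixed.*

*(a) For every $\alpha\in[0,1)$,*

$$\lim T\,\mathcal E_T(\alpha)=\frac{\sigma^2}{\mu^2I}\left(1+\frac{(1-\alpha)^2\Delta(\tau-\Delta)}{(\tau-\Delta+\alpha\Delta)^2}\right).\tag{8}$$

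*(b) If $\Delta\ge1$ and $\delta>0$, put $\Gamma=\sigma\delta\mu^{-2}\sqrt{\Delta(\tau-\Delta)/I}$. Then*

$$\sqrt{8\kappa-10}-o(1)\le\frac{\mathcal E_T-\sigma^2/(\mu^2IT)}{\Gamma\,T^{-3/2}}\le\sqrt{8\kappa-8}+o(1).\tag{9}$$

*(c) If $\Delta=0$, then $\mathcal E_T=\sigma^2/(\mu^2IT)+\mathcal O(T^{-2}\log T)$.*

*Sketch of Proof:* For the upper bound in (b), apply (4) to the schedule

$$1-\alpha_k=\left(\frac{(\kappa-1)\delta^2\tau^3}{2\sigma_G^2a\Delta\,(k+k_0)}\right)^{1/4},\qquad\eta_k=\frac1{\mu\bar\tau_k(k+k_0)},\tag{10}$$

with $k_0$ large. For the lower bound, a nearly optimal variance forces almost all gradients to receive almost equal weight. This forces $\alpha_k$ close to one on average, which creates a heterogeneity bias. See Appendix C. ∎

Schedule (10) does not need to know $T$. For $\kappa\ge10$, the two constants in (9) differ by less than $1.5\%$.

Part (a) also quantifies the cost of restriction (1). It implies $\alpha\Delta<\tau(2/3)^\tau<1$, so the factor in parentheses in (8) is at least $\tau/(\tau-\Delta+3)$. Every weight admitted in [1] therefore loses a factor of order $\tau$ when $\tau-\Delta$ is bounded. In the experimental setting of [1], where $\tau=20$ and $\Delta=10$, the factor is $2$ at $\alpha=0$ and $10/9$ at $\alpha=0.5$.

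## V. Conclusion and Future Work

We determined the worst-case error of `DFL` up to an absolute factor for every combiner weight $\alpha<1$, after a burn-in. With the best schedule, delay leaves the leading term unchanged and costs $\Theta(T^{-3/2})$.

We do not claim that (7) is tight before the burn-in of Theorem 2, and the gap between $8\kappa-10$ and $8\kappa-8$ remains open. Our lower bounds concern algorithm (2), with one step size per interval. They do not cover other merge rules, such as those of [13]–[15].

## References

[1] F. P.-C. Lin, S. Hosseinalipour, N. Michelusi, C. G. Brinton, "Delay-aware hierarchical federated learning," arXiv:2303.12414.

[2] F. P.-C. Lin, C. G. Brinton, N. Michelusi, "Federated learning with communication delay in edge networks," IEEE Globecom, 2020.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

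[4] B. Woodworth, K. K. Patel, N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[5] B. Woodworth et al., "Is local SGD better than minibatch SGD?" ICML, 2020.

[6] M. Glasgow, H. Yuan, T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

[7] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," COLT, 2024.

[8] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

[9] X. Li, J. Liang, X. Chang, Z. Zhang, "Statistical estimation and inference via local SGD in federated learning," arXiv:2109.01326.

[10] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines, "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389.

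[11] J. Wang, H. Liang, G. Joshi, "Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD," ICASSP, 2020.

[12] A. Douillard et al., "Streaming DiLoCo with overlapping communication: Towards a distributed free lunch," 2025.

[13] L. Zhu, H. Lin, Y. Lu, Y. Lin, S. Han, "Delayed gradient averaging: Tolerate the communication latency for federated learning," NeurIPS, 2021.

[14] Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik, "LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging," arXiv:2605.20866.

[15] D. Kopyshevskiy, B. Thérien, N. Pinto, E. Oyallon, "LACCO: Local accumulation with computation–communication overlap," arXiv:2611.17991.

[16] T. Castiglia, A. Das, S. Patterson, "Multi-level local SGD for heterogeneous hierarchical networks," arXiv:2007.13819.

[17] J. Wang, S. Wang, R.-R. Chen, M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," AAAI, 2022.

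[18] K. Mishchenko, A. Khaled, P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," NeurIPS, 2020.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[20] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica* 58, 1976.

## Notation and Preliminaries for the Proofs

The symbol $\gtrsim$ hides only absolute positive constants. Direct expansion gives

$$\tau\hat\tau=\bar\tau^2+(1-\alpha)^2a\Delta.\tag{11}$$

The *scalar instance* has $F_i(w)=\mu w^2/2$, starting point $D$, and independent noises uniform on $\{\pm\sigma\}$. Averaging (2) over devices gives

$$\bar w^{(t_{j+1})}=r_j\bar w^{(t_j)}-\eta_j\sum_s\tilde\omega_{j,s}\bar n_{j,s},\qquad\tilde\omega_{j,s}=(1-\alpha_j)q_j^{a-1-s}\mathbf 1_{s<a}+\alpha_jq_j^{\tau-1-s}.$$

Here $q_j^\tau\omega_s\le\tilde\omega_{j,s}\le\omega_s$ and $\mu\eta_j\sum_s\tilde\omega_{j,s}=1-r_j$.

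For a horizon $K$, put $\Pi_j=\prod_{l=j}^{K-1}r_l$ and $W_{j,s}=\mu\eta_j\tilde\omega_{j,s}\Pi_{j+1}$. Then

$$\mathrm{MSE}_K=\Pi_0^2D^2+\frac{\sigma_G^2}{\mu^2}\sum_{j,s}W_{j,s}^2,\qquad M_j:=\sum_sW_{j,s}=\Pi_{j+1}-\Pi_j.\tag{12}$$

Since $a\ge1$, we have $r_j\le q_j$, so

$$\mu\eta_j\le1-r_j=M_j/\Pi_{j+1}.\tag{13}$$

## Appendix A. Proof of Theorem 1

Take $e_0=0$ and $d_0\le D$. Let $\chi=1$ if $\kappa\psi\ge1$, and $\chi=0$ otherwise. Put $x=\mu\bar\tau\eta_k$, so that $\eta_{k+1}=\eta_k/(1+\nu x)$.

From $q^n\le1-n\mu\eta+(n\mu\eta)^2/2$ and $\mu\tau\eta_k\le(1-\nu)/2$,

$$R_k\le1-2x+2x\mu\tau\eta_k\le1-(1+\nu)x,\qquad r_k\le1-\tfrac{3+\nu}4x.\tag{14}$$

Lemma 2 applies with $\vartheta\le2$. It gives $Z_{k,s}^2\le\eta_k^2(2V(a-1)+8\alpha^2V(h))$ for $s<a$, and $Z_{k,s}\le3\eta_k\sqrt{V(h)}$ for all $s$. Moreover,

$$\eta_k\beta a\le\kappa x,\qquad\eta_k\beta\alpha\Delta\le\kappa\psi x,\qquad\kappa\alpha^2\le\min\{\kappa\psi,\kappa^2\psi^2\}.$$

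Hence (4) and (5) give

$$e_{k+1}\le R_ke_k+(2-\nu)xY_1^2\eta_k+17xY_2^2\eta_k^2,\qquad d_{k+1}\le r_kd_k+3xY_2\eta_k.$$

Let $B=(2\mu\tau Y_1^2+17Y_2^2)/(1-\nu)$. If $e_k\le Y_1^2\eta_k+B\eta_k^2$, then (14) yields

$$e_{k+1}\le(1-\nu x)Y_1^2\eta_k+(1-2\nu x)B\eta_k^2\le Y_1^2\eta_{k+1}+B\eta_{k+1}^2.$$

So this bound holds for all $k$.

Next let $B'=4Y_2/(1-\nu)$. By (14), $r_kB'+3xY_2\le(1-\nu x)B'$, and induction gives $d_k\le D\prod_{j<k}r_j+B'\eta_k$. Adding the bounds on $\sqrt{e_k}$ and $d_k$, and using $\sqrt{17}+4<9$, proves (7). ∎

## Appendix B. Proof of Theorem 2

**Part (a).** Put $x_k=\mu\bar\tau\eta_k$. On the scalar instance, $H_k=\mathrm{MSE}_k/\eta_k$ satisfies

$$H_{k+1}=\big(1-(2-\nu+o(1))x_k\big)H_k+(2-\nu+o(1))x_kY_1^2.$$

Since $x_k\to0$ and $\sum_kx_k=\infty$, we get $H_k\to Y_1^2$.

**Part (b).** It suffices to obtain each of the three terms on some instance. Let $J=\lfloor1/(\mu\bar\tau\eta_k)\rfloor\le k$, and call the intervals $k-J\le j<k$ the *window*. The hypotheses give $1/(\mu\bar\tau\eta_k)\ge8/(1-\alpha)$ and, in the window,

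$$\eta_k\le\eta_j\le2\eta_k,\qquad\beta\tau\eta_j\le\tfrac12,\qquad\prod_j\big(1-\tfrac54\mu\bar\tau\eta_j\big)\ge e^{-5}.\tag{15}$$

In the window we also have $r_j\ge1-\mu\bar\tau\eta_j$ and $q_j^\tau\ge1/2$. By (12), the scalar instance therefore satisfies

$$\mathrm{MSE}_k-D^2\prod_{j<k}r_j^2\gtrsim J\eta_k^2\hat\tau\sigma_G^2\gtrsim Y_1^2\eta_k.$$

It remains to obtain the term $Y_2\eta_k$.

*The instance.* For $\ell=\beta/4$ and $\theta\in(0,1]$, let

$$F_i(u,v)=\frac\mu2(u^2+v^2)+\frac\ell2\big[(u-\theta v)_+^2+(-u-\theta v)_+^2\big]+g_iu.$$

This function is $\mu$-strongly convex and $(\mu+2\ell)$-smooth, and $\mu+2\ell\le\beta$.

Each $g_i$ is a subnet term plus a device term. Assign $\pm\delta$ to pairs of subnets and $\pm\delta_L$ to pairs of devices within each subnet. Any unpaired subnet or device gets zero. Then $w^*=0$ and Definition 1 holds. Start at $0$, with independent noises $\pm\sigma$ in the $u$ coordinate.

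Write $|\mathbf x|_1=I^{-1}\sum_i\mathbb E|x_i|$. Both $P$ and $Q$ are contractions for this norm. We have $|Q\mathbf g|_1\ge2\delta/3$, and $|\mathbf g|_1\ge2\delta_L/3$ if $S\ge2$.

All $v_i$ stay nonnegative, so a local step has the form

$$u_i\mapsto u_i-\eta(\varphi_i+g_i+n_i),\qquad v_i\mapsto qv_i+\eta\ell\theta(|u_i|-\theta v_i)_+,\tag{16}$$

with $|\varphi_i|\le\beta|u_i|$. Put $U_{j,s}=|\mathbf u_{j,s}|_1$.

*Step 1: drift within an interval.* We claim that for $j$ in the window and $2\le b\le\tau$,

$$\frac1b\sum_{s<b}U_{j,s}\gtrsim\eta_k\sqrt{V(b-1)}.\tag{17}$$

Let $n=\lfloor b/2\rfloor$ and $s<n$. Local aggregation preserves $Q\mathbf u$. Thus $Q\mathbf u_{j,s+n}-Q\mathbf u_{j,s}$ is a sum of $n$ terms $-\eta_jQ(\boldsymbol\varphi+\mathbf g+\mathbf n)$. Fact 2 and the triangle inequality give

$$U_{j,s}+U_{j,s+n}+\beta\eta_j\sum_{s'<b}U_{j,s'}\gtrsim\eta_k(\delta n+\sigma_S\sqrt n).$$

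Summing over $s<n$ and using $n\beta\eta_j\le1$ gives the $\delta$ and $\sigma_S$ terms of (17).

The other two terms vanish if $m=1$. Otherwise let $b'=\min\{b,m\}$. The blocks $\{lm,\dots,lm+b'-1\}$ contained in $\{0,\dots,b-1\}$ cover at least half of that set. No aggregation occurs between iterates of the same block. The same argument without $Q$ shows that each block average is $\gtrsim\eta_k(\delta_L(b'-1)+\sigma\sqrt{b'-1})$. This proves (17).

*Step 2: drift across intervals.* We claim that

$$\frac1{J\tau}\sum_{j=k-J}^{k-1}\sum_{s<\tau}U_{j,s}\gtrsim\eta_k\sqrt{V(h)}.\tag{18}$$

For $\alpha\le1/2$ this follows from (17), since $h\le4(\tau-1)$. For $\alpha>1/2$, (17) still supplies the last two terms of $V(h)$, since $m\le\tau$.

For the first two terms, let $n=\lfloor1/(1-\alpha)\rfloor$. Then $n\le J/2$, $\alpha^n\ge1/4$ and $h/2\le n\tau\le h$. Synchronization multiplies $(Q-P)\mathbf u$ by $\alpha$. Hence

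$$(Q-P)(\mathbf u_{j,s}-\alpha^n\mathbf u_{j-n,s})$$

is a sum of $n\tau$ terms $-(Q-P)(\boldsymbol\varphi+\mathbf g+\mathbf n)$. For $k-J+n\le j<k$, their coefficients are deterministic and lie in $[\eta_k/4,2\eta_k]$. Each entry of $(Q-P)\mathbf n$ has variance $\sigma_S^2(1-1/N)\ge\sigma_S^2/2$. By Fact 2,

$$2U_{j,s}+2U_{j-n,s}+4\beta\eta_k\sum U_{j',s'}\gtrsim\eta_k(\delta h+\sigma_S\sqrt h),$$

where the sum runs over those $n\tau$ steps.

Add these inequalities over all such $j$ and all $s<\tau$. There are at least $J\tau/2$ of them, and each $U_{j',s'}$ receives total coefficient at most $4+4\beta h\eta_k\le5$. This proves (18).

*Step 3: from drift to bias.* Choose $\lambda_s\in[0,1]$, and put

$$p=\frac1{\bar\tau}\sum_s\omega_s\lambda_s,\qquad\theta=\min\{1,(\kappa p)^{-1/2}\}.$$

Let $\bar v_{j,s}$ be the expected average of the $v_i$. Since $t_+\ge\lambda_st$ for all real $t$, (16) gives

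$$\bar v_{j,s+1}\ge\big(1-\eta_j(\mu+\lambda_s\ell\theta^2)\big)\bar v_{j,s}+\eta_j\ell\theta\lambda_sU_{j,s}.$$

Unroll this to steps $a$ and $\tau$, and apply the combiner. Using $\prod(1-x_s)\ge1-\sum x_s$, (15), and $p\ell\theta^2\le\mu/4$, we obtain

$$\bar v_{j+1,0}\ge\big(1-\tfrac54\mu\bar\tau\eta_j\big)\bar v_{j,0}+\tfrac12\eta_j\ell\theta\sum_s\omega_s\lambda_sU_{j,s}.$$

Let $\bar U$ be the average of $U_{j,s}$ over the window with weights $\omega_s\lambda_s$. By (15),

$$\sqrt{\mathrm{MSE}_k}\ge\bar v_{k,0}\gtrsim\kappa p\theta\,\bar U=\min\{\kappa p,\sqrt{\kappa p}\}\,\bar U.$$

For $\alpha>0$, take $\lambda_s=\alpha/\omega_s$. Then $p=\psi$, and (18) gives the second term of $Y_2^2$.

If $\psi\ge1/2$, that term is at least half of the first. If $a=1$, the first term is zero. In the remaining case take $\lambda_s=\mathbf 1_{s<a}$. Then $p=a/\bar\tau\ge1-\psi>1/2$, and (17) with $b=a$ gives the first term. ∎

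## Appendix C. Proof of Theorem 3

In this appendix, $\mathcal O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters.

### 1) Fixed combiner weight

By (11), the right side of (8) equals $\sigma_G^2\tau\hat\tau/(\mu\bar\tau)^2$.

Apply Theorem 1 with $0<\nu<1$. Then $\eta_K\sim1/(\nu\mu\bar\tau K)$, and (14) gives $\prod_{j<K}r_j\le\eta_K/\eta_0$. Hence

$$\limsup T\,\mathcal E_T(\alpha)\le\frac{\sigma_G^2\tau\hat\tau}{\nu(2-\nu)\mu^2\bar\tau^2}.$$

Letting $\nu\uparrow1$ proves the upper bound.

For the lower bound, consider schedules with $\mathrm{MSE}_K=\mathcal O(1/K)$ on the scalar instance. By (12), $\Pi_0$ and all $M_j$ are $\mathcal O(K^{-1/2})$. The intervals with $\Pi_{j+1}\ge K^{-1/4}$ therefore have total mass $\sum M_j=1-o(1)$. By (13), they have $q_j=1-o(1)$ uniformly.

Every interval satisfies $\sum_sW_{j,s}^2\ge q_j^{2\tau}M_j^2\hat\tau/\bar\tau^2$. Cauchy–Schwarz now gives $\sum W_{j,s}^2\ge(1-o(1))\hat\tau/(\bar\tau^2K)$, which proves (a).

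### 2) Upper bounds in (b) and (c)

Use (10) with $k_0\ge2$ large enough that $\alpha_0\ge0$ and $\eta_0\le1/\beta$. Write $n=k+k_0$. The sequence $\bar\tau_kn$ increases by at most $\tau$ at each step, so Lemma 2 applies. Since $m<\infty$ and $h_k\to\infty$,

$$\max_sZ_{k,s}^2\le(\vartheta^2+o(1))\frac{\delta^2}{\mu^2n^2(1-\alpha_k)^2}.$$

Also $\Lambda_k\to(\beta-\mu)/2$ and $n^2R_k=(n-1)^2+\mathcal O(1)$.

Apply Proposition 1 with $\chi=1$ and $d_0=0$, so that $\mathrm{MSE}_k\le e_k$. By (4) and (11),

$$n^2e_{k+1}\le\big((n-1)^2+\mathcal O(1)\big)e_k+\frac{\sigma_G^2}{\mu^2\tau}+(1+o(1))\left[\frac{\sigma_G^2a\Delta(1-\alpha_k)^2}{\mu^2\tau^3}+\frac{\vartheta^2(\kappa-1)\delta^2}{2\mu^2n(1-\alpha_k)^2}\right].$$

Under (10), the bracket equals $(1+\vartheta^2)\sqrt{(\kappa-1)/2}\;\Gamma\tau^{-3/2}n^{-1/2}$.

Because $\prod(1+\mathcal O(n^{-2}))$ converges, the recursion first gives $e_k=\mathcal O(1/n)$. The terms $\mathcal O(1)e_k$ therefore sum to $\mathcal O(\log K)$. Telescoping gives, uniformly on $\mathcal P$,

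$$e_K\le\frac{\sigma_G^2}{\mu^2T}+\Big((1+\vartheta^2)\sqrt{2(\kappa-1)}+o(1)\Big)\Gamma T^{-3/2}.$$

Since $\vartheta\to1$ as $k_0\to\infty$, this proves the upper bound in (9).

If $\Delta=0$, take $\alpha_k=0$ and $\eta_k=1/(\mu\tau n)$. Then $Z_{k,s}=\mathcal O(1/n)$, and the bracket is replaced by $\mathcal O(1/n)$. The same summation gives the upper bound in (c).

### 3) Lower bounds in (b) and (c)

Put $\rho^2=T^{-1}\sum_{j,s}(TW_{j,s}-1)^2$. Since $\sum W_{j,s}=1-\Pi_0$, the error (12) of the scalar instance equals

$$\frac{\sigma_G^2}{\mu^2T}(1+\rho^2-2\Pi_0)+\Pi_0^2D^2\ \ge\ \frac{\sigma_G^2}{\mu^2T}(1+\rho^2)-\frac{\sigma_G^4}{\mu^4D^2T^2}.\tag{19}$$

This completes (c).

*The instance for (b).* Append noise-free coordinates $(u,v)\in\mathbb R^2\times\mathbb R$, started at zero, to the scalar instance. Let $b_c\in\mathbb R^2$ be the unit vector at angle $2\pi c/N$. To the loss of each device in $\mathcal S_c$, add

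$$\frac\mu2(\|u\|^2+v^2)+\frac\ell2(\langle b_c,u\rangle-\theta v)^2-\delta\langle b_c,u\rangle,\qquad\ell=\beta-\tfrac54\mu,\quad\ell\theta^2=\tfrac14\mu.$$

The Hessian eigenvalues lie in $[\mu,\beta]$ and $\sum_cb_c=0$. Thus $w^*=0$, and the problem belongs to $\mathcal P$.

By induction, all devices share the same $v$, and those in $\mathcal S_c$ have $u=Ub_c$ for a common scalar $U$. A local step is

$$U^+=(1-\eta(\mu+\ell))U+\eta\ell\theta v+\eta\delta,\qquad v^+=(1-\tfrac54\mu\eta)v+\eta\ell\theta U.\tag{20}$$

Synchronization sets $U_{j+1,0}=\alpha_jU_{j,\tau}$ and $v_{j+1,0}=(1-\alpha_j)v_{j,a}+\alpha_jv_{j,\tau}$. Since $\eta\le1/\beta$, both variables stay nonnegative.

By (19), the excess $X=\mathrm{MSE}_K-\sigma_G^2/(\mu^2T)$ satisfies

$$X\ge\frac{\sigma_G^2\rho^2}{\mu^2T}+v_{K,0}^2-\mathcal O(K^{-2}).\tag{21}$$

It suffices to consider a sequence of horizons and schedules along which $K^{3/2}X$ has a finite limit. Then $\rho=\mathcal O(K^{-1/4})$. Pass to a subsequence on which

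$$K^{1/4}\rho\,\tau/\sqrt{a\Delta}\to\varrho\in[0,\infty).$$

Fix $\varsigma\in(0,1)$ and write $f_j=j/K$. Below, $j$ ranges over $\varsigma K\le j<K$, and all estimates are uniform in this range.

*Step 1: the step sizes are nearly determined.* By (12) and Cauchy–Schwarz, $|\Pi_j-f_j|\le\rho$. Also $W_{j,s}\le(1+\sqrt T\rho)/T$, so (13) gives $\eta_j=\mathcal O(K^{-3/4})$.

Let $r_j'$ be $r_j$ with $\mu$ replaced by $5\mu/4$. Then $\log r_j'=(\frac54+o(1))\log r_j$, and therefore

$$\prod_{l=j+1}^{K-1}r_l'=(1+o(1))f_j^{5/4}.\tag{22}$$

Call $j$ *regular* if $|TW_{j,s}-1|\le K^{-1/16}$ for all $s$. At most $T\rho^2K^{1/8}=\mathcal O(K^{5/8})$ intervals are irregular. For regular $j$, the conditions at $s=0$ and $s=\tau-1$ give

$$\eta_j=\frac{1+o(1)}{\mu\tau j},\qquad\alpha_j=1-o(1).\tag{23}$$

Write $\langle x_j\rangle=K^{-1}\sum_{j\text{ regular}}x_j$. Then $\langle f_j^{-1/2}\rangle\to\iota:=2(1-\sqrt\varsigma)$.

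*Step 2: the combiner mixes slowly.* For regular $j$, let $A_j$ and $A_j'$ be the means of $TW_{j,s}$ over $s<a$ and $s\ge a$. By (23),

$$A_j-A_j'=(1+o(1))(1-\alpha_j)+\mathcal O(1/K).$$

Moreover,

$$\frac{a\Delta}\tau(A_j-A_j')^2\le a(A_j-1)^2+\Delta(A_j'-1)^2\le\sum_s(TW_{j,s}-1)^2.$$

Put $\epsilon_j=-\log(\alpha_j(1-\beta\eta_j)^\tau)$, which equals $(1+o(1))(1-\alpha_j)+\mathcal O(1/K)$. Summing the last display over regular $j$ gives

$$\langle\epsilon_j^2\rangle^{1/2}\le(\varrho+o(1))K^{-1/4}.\tag{24}$$

*Step 3: disagreement persists.* Set $B_{\lceil\varsigma K\rceil}=1$. Let $B_{j+1}=e^{-\epsilon_j}B_j+1$ for regular $j$, and $B_{j+1}=1$ otherwise. Then $1\le B_j\le K+1$. For regular $j$,

$$\frac1{B_{j+1}}\le\log\frac{B_{j+1}}{B_{j+1}-1}=\log B_{j+1}-\log B_j+\epsilon_j.$$

Summation by parts shows that $\sum_jf_j^{-1/4}(\log B_{j+1}-\log B_j)=\mathcal O(\log K)$. Removing the irregular indices changes this sum by $\mathcal O(K^{5/8}\log K)=o(K^{3/4})$. Hence, by (24) and Cauchy–Schwarz,

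$$\langle f_j^{-1/4}/B_{j+1}\rangle\le\langle f_j^{-1/4}\epsilon_j\rangle+o(K^{-1/4})\le(\varrho\sqrt\iota+o(1))K^{-1/4}.$$

Cauchy–Schwarz also gives $\langle f_j^{-1/2}\rangle^2\le\langle f_j^{-3/4}B_{j+1}\rangle\langle f_j^{-1/4}/B_{j+1}\rangle$. Since $B_j-1\ge B_{j+1}-2$,

$$\liminf K^{-1/4}\langle f_j^{-3/4}(B_j-1)\rangle\ge\iota^{3/2}/\varrho,\tag{25}$$

where the right side is $+\infty$ if $\varrho=0$.

*Step 4: disagreement creates bias.* For regular $j$, (20) gives

$$U_{j+1,0}\ge e^{-\epsilon_j}(U_{j,0}+\tau\eta_j\delta),\qquad U_{j,s}\ge(1-o(1))U_{j,0}.$$

Let $c_K=\min_{j\text{ regular}}\mu\tau j\eta_j$, which tends to $1$ by (23). Since $1/j$ decreases and $U\ge0$, induction gives

$$U_{j,0}\ge\frac{c_K\delta}{\mu j}(B_j-1).$$

Unroll the recursion for $v$ and keep only the contributions of regular intervals. By (22) and (23),

$$v_{K,0}\ge(1-o(1))\sum_{j\text{ regular}}f_j^{5/4}\,\frac{\ell\theta}{\mu j}\cdot\frac{\delta(B_j-1)}{\mu j}=(1-o(1))\frac{\ell\theta\delta}{\mu^2K}\langle f_j^{-3/4}(B_j-1)\rangle.$$

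Insert (25) and let $\varsigma\downarrow0$, so that $\iota\to2$. Finiteness of $\lim K^{3/2}X$ forces $\varrho>0$. Since $(\ell\theta)^2=\mu^2(\kappa-\frac54)/4$, (21) and the arithmetic–geometric mean inequality give

$$\lim K^{3/2}X\ge\frac{\sigma_G^2a\Delta}{\mu^2\tau^3}\varrho^2+\frac{2(\kappa-\frac54)\delta^2}{\mu^2\varrho^2}\ge\sqrt{8\kappa-10}\;\Gamma\tau^{-3/2}.$$

This is the lower bound in (9). ∎

## Appendix D. Proof of Proposition 1

Let $\boldsymbol\xi_k=-\eta_k\sum_{s=a}^{\tau-1}q_k^{\tau-1-s}P\mathbf n_{k,s}$. By (3),

$$P\mathbf z_{k,0}=P\mathbf z_{k,a}=0,\qquad P\mathbf z_{k,\tau}=(1-\alpha_k)\boldsymbol\xi_k.$$

Consider the recursion

$$\begin{aligned}\hat{\mathbf y}_{k,s+1}&=Q_{k,s}\big(q_k\hat{\mathbf y}_{k,s}-\eta_kG(\hat{\mathbf y}_{k,s}+\chi_s\mathbf z_{k,s})\big)-\eta_k\omega_sP\mathbf n_{k,s},\\ \hat{\mathbf y}_{k+1,0}&=(1-\alpha_k)\big(P\hat{\mathbf y}_{k,a}+\alpha_k\boldsymbol\xi_k\big)+\alpha_k\hat{\mathbf y}_{k,\tau},\end{aligned}\tag{26}$$

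driven by the noise of the actual run. Subtracting (3) from (2) shows that $\mathbf y=\mathbf w-\mathbf z$ satisfies (26) with every $\chi_s$ replaced by $1$.

Start $\hat{\mathbf y}$ at $0$ or at $\mathbf w_{0,0}$, and set

$$e_k=\mathbb E\|\hat{\mathbf y}_{k,0}\|^2,\qquad d_k=\|\mathbf y_{k,0}-\hat{\mathbf y}_{k,0}\|_{L^2}.$$

Since $P\mathbf w_{k,0}=P\mathbf y_{k,0}$, we have $\sqrt{\mathrm{MSE}_k}\le\sqrt{e_k}+d_k$.

Both $\hat{\mathbf y}_{k,s}$ and $\mathbf z_{k,s}$ are determined before $\mathbf n_{k,s}$ is drawn. Lemma 1 therefore gives

$$\mathbb E\|\hat{\mathbf y}_{k,s+1}\|^2\le q_k^2\,\mathbb E\|\hat{\mathbf y}_{k,s}\|^2+\eta_k\Lambda_k\chi_sZ_{k,s}^2+\eta_k^2\omega_s^2\sigma_G^2.$$

The vector $\boldsymbol\xi_k$ consists of martingale differences drawn after $\hat{\mathbf y}_{k,a}$ is determined. It is thus orthogonal to $P\hat{\mathbf y}_{k,a}$ in $L^2$, and $\mathbb E\|\boldsymbol\xi_k\|^2\le\eta_k^2\Delta\sigma_G^2$. Consequently,

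$$\mathbb E\|P\hat{\mathbf y}_{k,a}+\alpha_k\boldsymbol\xi_k\|^2\le q_k^{2a}e_k+\eta_k^2\hat\tau_k\sigma_G^2+\eta_k\Lambda_k\sum_{s<a}Z_{k,s}^2,$$

$$\mathbb E\|\hat{\mathbf y}_{k,\tau}\|^2\le q_k^{2\tau}e_k+\eta_k^2\hat\tau_k\sigma_G^2+\eta_k\Lambda_k\sum_{s<\tau}\chi_sZ_{k,s}^2.$$

Convexity of the squared norm, applied to the second line of (26), gives (4).

In $\mathbf y-\hat{\mathbf y}$, the additive noise and $\boldsymbol\xi_k$ cancel. The Lipschitz bounds of Lemma 1 give

$$\|\mathbf y_{k,s+1}-\hat{\mathbf y}_{k,s+1}\|_{L^2}\le q_k\|\mathbf y_{k,s}-\hat{\mathbf y}_{k,s}\|_{L^2}+\eta_k\beta(1-\chi_s)Z_{k,s}.$$

Unrolling to steps $a$ and $\tau$ and applying the triangle inequality gives (5). ∎

## Appendix E. Lemmas and Auxiliary Results

**Proof of Lemma 1.** Let $L=\beta-\mu$. Since $2-\eta(\beta+\mu)\ge L/\beta$, we have $\Lambda\le\beta$.

Each block of $G$ is the gradient of a convex $L$-smooth function, and $G(0)=0$. Write $G=G(\mathbf y+\mathbf z)$. Fact 1 gives

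$$\langle G,\mathbf y\rangle\ge\|G\|^2/L-\|G\|\|\mathbf z\|.$$

Since $2q/L-\eta=1/\Lambda$,

$$\|q\mathbf y-\eta G\|^2\le q^2\|\mathbf y\|^2-\frac\eta\Lambda\|G\|^2+2q\eta\|G\|\|\mathbf z\|\le q^2\|\mathbf y\|^2+\eta\Lambda\|\mathbf z\|^2.$$

The same expansion, applied to a difference with $\mathbf z$ fixed, gives the Lipschitz constant $q$ in $\mathbf y$. The constant in $\mathbf z$ follows because $G$ is $L$-Lipschitz. ∎

**Proof of Lemma 2.** Decompose the space orthogonally into the range of $P$, the range of $Q-P$, and the spaces $\mathcal Z_c$ of stacks supported on $\mathcal S_c$ with zero weighted mean. On each piece, every operator in (3) acts as a deterministic scalar in $[0,1]$.

On each piece, $-\mathbf z_{k,s}$ is therefore a combination of the past inputs $\mathbf g+\mathbf n$ with deterministic nonnegative coefficients. Local aggregation annihilates $\mathcal Z_c$, so on that piece only the last $m-1$ inputs can contribute.

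Consider a group of inputs whose coefficients are bounded by numbers that are each at most $C$ and sum to at most $Ct$. The noises have mean zero and are orthogonal across time. The second moment of the group's contribution is thus at most $C^2(\delta^2t^2+\sigma_S^2t)$ on the range of $Q$. On its complement, it is at most

$$C^2\big(\delta_L^2\min\{t,m-1\}^2+\sigma^2\min\{t,m-1\}\big).$$

The total is at most $C^2V(t)$.

The inputs of the current interval form such a group, with $C=\eta_k$ and $t=s$.

For earlier intervals, the hypothesis gives $\eta_l\le(1+\mu\tau\eta_l)\eta_{l+1}$. Hence $\eta_l\le\vartheta\eta_{l+1}$ and $q_l^\tau\eta_l\le\eta_{l+1}$. An input from interval $j<k$ therefore has coefficient at most

$$\eta_j\prod_{l=j+1}^{k-1}q_l^\tau\prod_{l=j}^{k-1}\alpha_l\le\vartheta\eta_k\alpha_k^{k-j}.$$

These inputs form a group with $C=\vartheta\eta_k\alpha_k$ and $t=h_k$. The triangle inequality in $L^2$ completes the proof. ∎

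**Fact 1** ([19, Theorem 2.1.5]). If $f$ is convex and $L$-smooth, then

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L.$$

**Fact 2.** For real numbers $A,b_1,\dots,b_n$ and independent uniform signs $\varepsilon_i$,

$$\mathbb E\Big|A+\sum_ib_i\varepsilon_i\Big|\ge\max\Big\{|A|,\Big(\tfrac12\sum_ib_i^2\Big)^{1/2}\Big\}.$$

*Proof.* The first bound is Jensen's inequality. By symmetry and convexity, the left side is at least $\mathbb E|\sum_ib_i\varepsilon_i|$. Khintchine's inequality [20] bounds this below by $(\frac12\sum_ib_i^2)^{1/2}$. ∎
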